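# Empirical supremum sampling for Markov chains and point processes

Claude

*Autonomous unpublished manuscript*

## Summary

Exact simulation of a Gibbs sampler by rejection, or of a point process by thinning, calls for a bound on a ratio that changes at every step. We study the whole trajectory when this bound is replaced by the largest ratio seen so far, starting from 1. Two exact identities describe the error under arbitrary dependence on the past. If the ratio has an unknown bound $C$, an infinite run contains on average at most $C-1$ errors, and a Harris ergodic sampler can be coupled to coincide eventually with the exact one. If there is no bound, a tail estimate $p$ for the largest ratio of the exact process guarantees finitely many errors if and only if $\int_1^\infty y^{-2}\log\{1/p(y)\}\,dy=\infty$. For a geometrically ergodic sampler whose ratios have tails of order $\exp(-\theta y/\log y)$, the exact and empirical versions can be coupled to differ in at most $(\log n)^{2+o(1)}$ of the first $n$ steps. With any higher power of $\log y$, the empirical version can escape to infinity without ever seeing its bound violated. In particular, under the standard conditions for its geometric ergodicity, the zig-zag sampler can be run without any bound and keeps its central limit theorem for functions of polynomial growth.

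*Some key words:* Accept-reject; Coupling; Gibbs sampler; Logarithmic integral; Piecewise deterministic Markov process; Poisson thinning; Sample maximum.

## 1. Introduction

Many simulations generate one event after another, each with a law that depends on the earlier ones. Suppose that at time $t$ an event with value in $dx$ should occur at rate $w_t(x)G_t(dx)$, where the candidate measure $G_t$ is easy to simulate and the ratio $w_t(x)$ can be evaluated. If a constant $C\geq w_t(x)$ is known, the process can be simulated by thinning (Lewis & Shedler, 1979; Ogata, 1981).

**Algorithm 1** (*Standard thinning*)

*Step* 1. Generate the next candidate $(t,X)$ at rate $CG_t(dx)$, and $U\sim\mathrm{Un}(0,1)$.

*Step* 2. Accept the candidate if $U\leq w_t(X)/C$, and return to Step 1.

Rejection sampling within a Gibbs sampler is a special case, with $G_t$ the candidate for the full conditional distribution currently being updated. Piecewise deterministic samplers are another (Bouchard-Côté et al., 2018; Bierkens et al., 2019a), and the need for a bound is a principal obstacle to their use. The obvious way to avoid that need is the following.

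**Algorithm 2** (*Empirical supremum thinning*)

*Step* 1. Set $\hat C=1$.

*Step* 2. Generate the next candidate $(t,X)$ at rate $\hat CG_t(dx)$, and $U\sim\mathrm{Un}(0,1)$.

*Step* 3. Accept the candidate if $U\leq w_t(X)/\hat C$.

*Step* 4. Replace $\hat C$ by $\max\{\hat C,w_t(X)\}$, and return to Step 2.

For one fixed target this is the method of Caffo et al. (2002). Assuming that the supremum of the ratio is finite and attained, they showed that it makes finitely many errors for discrete targets, and gave a central limit theorem for general ones. They also pointed out that their conclusions do not cover a Gibbs sampler, which takes only one value from each target.

Changing targets raise two new difficulties. An error alters all later targets, so it may lead the simulation into a region where further errors are more likely. Moreover, the supremum over all targets is often infinite, even when each target has a bounded ratio.

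We determine when Algorithm 2 overcomes these difficulties. Its likelihood ratio with respect to the exact process telescopes, and so does a weighted count of its errors. These two facts settle the bounded case at once. In the unbounded case they combine to give a necessary and sufficient tail condition for finitely many errors, and a sharp exponent for the stability of geometrically ergodic samplers. All our conditions concern the exact process. No stability of the approximate process is assumed, and the constants in the conditions need not be known.

Later work on rejection sampling with an unknown bound also treats a fixed target (Raff et al., 2023; Shin et al., 2026). For piecewise deterministic samplers, bounds can be derived from special structure (Sutton & Fearnhead, 2023) or computed numerically (Corbella et al., 2022; Andral & Kamatani, 2024), in which case the simulation is exact provided that the computed bound is valid. Numerical approximation of the event times leaves a bias governed by a tolerance (Pagani et al., 2020; Bertazzi et al., 2022). A Metropolis correction restores the invariant distribution but changes the process (Tierney, 1994; Gilks et al., 1995). A running maximum has long been used in the simulation of rarefied gases (Bird, 1994). We know of no earlier result on the law of the trajectory that it produces when the targets depend on the past.

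Section 2 gives the framework, and § 3 the identities and the main convergence theorem. In § 4 we find the threshold for unbounded ratios. Section 5 treats three examples and § 6 discusses the limits of the results.

## 2. Empirical supremum thinning

A trajectory is a finite or infinite sequence of events $(T_i,X_i)$, with $0<T_1<T_2<\cdots$ and with $X_i$ in a standard Borel space. We put $T_i=\infty$ if there is no $i$th event, and $T_\infty=\lim T_i$. Let $\mathcal F_t$ be the natural filtration. The finite measure $G_t$ and the finite nonnegative function $w_t$ are predictable, so they may depend in any way on the events before $t$. We take $G_t=0$ for $t\geq T_\infty$. The following is assumed throughout.

*Assumption* 1. For every trajectory and every $t<T_\infty$,
$$\int_0^t\!\int\{1+w_s(x)\}\,G_s(dx)\,ds<\infty .$$

Let $R_i=w_{T_i}(X_i)$ and $\hat C_t=\max\{1,R_i:T_i\leq t\}$, with a supremum if there are infinitely many such events. A candidate that raises the bound is always accepted, so $\hat C_t$ is the bound held by Algorithm 2 at time $t$. The starting value 1 is no restriction, since a constant factor can be moved from $w$ to $G$.

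The exact law $P$ has intensity $w_t(x)G_t(dx)$. The law $\tilde P$ of the events accepted by Algorithm 2 has intensity $\min\{w_t(x),\hat C_{t-}\}G_t(dx)$. These intensities determine the laws (Jacod, 1975), whose expectations we write as $E$ and $\tilde E$. As a function of the trajectory, $\hat C_t$ is defined under both laws. Put
$$
A_t=\int_0^t\!\int\{w_s(x)-\hat C_{s-}\}_+\,G_s(dx)\,ds,\qquad
B_t=\int_0^t\!\int\Big\{1-\frac{\hat C_{s-}}{w_s(x)}\Big\}_+G_s(dx)\,ds .
$$

Given the trajectory, define the *errors* to be the points of a Poisson process with intensity $\{w_t(x)-\hat C_{t-}\}_+G_t(dx)$. They are the events missed because the bound is too low. Accepted events and errors together have the exact intensity, so from any moment until its next error the algorithm evolves as the exact process would. Given the trajectory, the number of errors by time $t$ is Poisson with mean $A_t$. The quantity $B_t$ is the corresponding mean when each error is weighted by the reciprocal of its ratio.

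This comparison differs from that of Caffo et al. (2002), who ran the two algorithms on the same uniform variates. Their comparison also counts discrepancies caused by a harmless rescaling of the acceptance probability.

For a Gibbs sampler, $G_t$ is the current candidate distribution and $w_t$ is the ratio of the full conditional density to the candidate density. The ratio may carry any positive factor depending on the conditioning variables; for example, it may be scaled to equal 1 at the centre of the candidate. Both $G_t$ and $w_t$ are constant between events, and the times need not be simulated. Under $P$ the $X_i$ are exact Gibbs updates. Under $\tilde P$ each is a single draw by empirical supremum rejection sampling, with $\hat C$ carried over from one update to the next.

We divide a run into *periods* by stopping times $0=\sigma_0\leq\sigma_1\leq\cdots$ with $P(\sigma_n<T_\infty)=1$. For a Gibbs sampler a period is a sweep, and for a continuous-time sampler $\sigma_n=n$. Write $A(n)=A_{\sigma_n}$ and $\hat C(n)=\hat C_{\sigma_n}$. Let $\xi_n$ be the output of period $n$, that is, the state after the sweep or the path during the period. It takes values in a standard Borel space and determines the state $S_n$ at the end of the period. The initial state $S_0$ is fixed. The remaining assumptions are used only where stated.

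*Assumption* 2. Under $P$, the conditional law of $\xi_{n+1}$ given $\mathcal F_{\sigma_n}$ is a fixed kernel evaluated at $S_n$. The resulting Markov chain $(S_n)$ has kernel $Q$ and invariant distribution $\pi$.

*Assumption* 3. There are a finite function $V\geq1$ with $\pi(V)<\infty$ and constants $K<\infty$ and $r<1$ such that $\|Q^n(s,\cdot)-\pi\|_V\leq KV(s)r^n$ for all $s$ and $n$, where $\|\mu\|_V=\int V\,d|\mu|$.

*Assumption* 4. For a given $\beta\geq0$ there are $K,\theta>0$ such that
$$P\{\hat C(n)>y\}\leq Kn^K\exp\{-\theta y/(\log y)^\beta\}\qquad(n\geq1,\ y\geq2).$$

Assumption 3 is the usual form of geometric ergodicity. By Markov's inequality, Assumption 4 holds with $\beta=0$ if $E(\sum_{T_i\leq\sigma_n}e^{\theta R_i})$ grows at most polynomially in $n$.

## 3. Convergence

Everything that follows rests on two identities, which need neither a bound on the ratio nor the Markov property.

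**Theorem 1.** *For every stopping time $\sigma\leq\infty$ and every $\mathcal F_\sigma$-measurable $H\geq0$,*
$$E(H/\hat C_\sigma)=\tilde E(He^{-A_\sigma}),\tag{1}$$
$$\tilde E(B_\sigma)=1-\tilde E(1/\hat C_\sigma).\tag{2}$$

*Proof.* Suppose first that $\sigma\leq n\wedge T_n$ for some $n$. The likelihood formula for marked point processes (Jacod, 1975) gives, on $\mathcal F_\sigma$,
$$\frac{dP}{d\tilde P}=e^{-A_\sigma}\prod_{T_i\leq\sigma}\frac{R_i}{\min(R_i,\hat C_{T_i-})}.$$
The $i$th factor equals $\hat C_{T_i}/\hat C_{T_i-}$, so the product is $\hat C_\sigma$ and (1) follows.

For general $\sigma$, let $\sigma^n=\sigma\wedge n\wedge T_n$. Apply this case at $\sigma^n$ to a bounded $\mathcal F_{\sigma^m}$-measurable $H$, where $m\leq n$, and let $n\to\infty$. The weights $1/\hat C_{\sigma^n}$ and $\exp(-A_{\sigma^n})$ are at most 1 and decrease to $1/\hat C_\sigma$ and $e^{-A_\sigma}$. The fields $\mathcal F_{\sigma^m}$ generate $\mathcal F_\sigma$, so a monotone class argument gives (1).

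For (2), consider the predictable function $\{1/\hat C_{t-}-1/w_t(x)\}_+$. Its sum over the events up to $\sigma$ telescopes to $1-1/\hat C_\sigma$. Its integral against the intensity of $\tilde P$ is $B_\sigma$. The sum and the integral have the same expectation. □

Identity (1) exhibits a measure lying below both $P$ and $\tilde P$. Their total variation distance on $\mathcal F_\sigma$ is therefore at most $\tilde E(1-e^{-A_\sigma})$. The same argument applies to the two processes restarted from a common history at a stopping time $\rho\leq\sigma$, with $\rho<T_\infty$. Their conditional laws up to $\sigma$ are within total variation distance
$$\tilde E\big[1-\exp\{-(A_\sigma-A_\rho)\}\,\big|\,\mathcal F_\rho\big].\tag{3}$$

**Corollary 1.** *Suppose that $w_t(x)\leq C$ always, where $1\leq C<\infty$. The expected number of errors in an infinite run is at most $C-1$. The laws $P$ and $\tilde P$ of the infinite trajectory are equivalent, $P\leq C\tilde P$, and the two trajectories can be coupled to be identical with probability at least $1/C$.*

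*Proof.* We have $A_\infty\leq CB_\infty$ and $\hat C_\infty\leq C$, so (2) gives $\tilde E(A_\infty)\leq C-1$. Both weights in (1) are thus almost surely positive at $\sigma=\infty$, and the first is at least $1/C$. The other claims follow. □

The bound $C-1$ is attained when $w\equiv C$. It does not involve the dimension, the length of the run or the way in which the targets change. Since $\hat C\leq C$, Algorithm 2 never generates candidates faster than Algorithm 1 would from the same history.

We now state the main result for Markov samplers. A tilde marks the output of Algorithm 2, and for a real function $h$ we put $\bar h_n=n^{-1}\sum_{i\leq n}h(\xi_i)$ and $\tilde h_n=n^{-1}\sum_{i\leq n}h(\tilde\xi_i)$.

**Theorem 2.** *Let Assumption 2 hold. In each case below, the exact sampler and Algorithm 2 can be coupled so that the conclusion holds almost surely.*

(a) *If the ratio is bounded and $Q^n(s,\cdot)\to\pi$ in total variation for every $s$, then $\xi_n=\tilde\xi_n$ for all but finitely many $n$.*

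(b) *If Assumptions 3 and 4 hold with $\beta\leq1$, then*
$$\#\{i\leq n:\xi_i\neq\tilde\xi_i\}\leq(\log n)^{2+o(1)}.$$

(c) *If Assumptions 3 and 4 hold with $\beta=0$, and $\sup_nE|h(\xi_n)|^\delta<\infty$ for some $\delta>2$, then $n^{1/2}(\bar h_n-\tilde h_n)\to0$.*

The proof is in the Appendix. Any strong law or central limit theorem for $\bar h_n$ therefore holds for $\tilde h_n$, with the same mean and variance. This applies to every $h$ in case (a), to bounded $h$ in case (b), and to the stated $h$ in case (c). Theorem 5 below shows that (b) is false for every $\beta>1$.

## 4. Asymptotic behaviour when the ratio is unbounded

The two identities act in opposite directions. By (1), the algorithm is unlikely to reach a region of exact probability $e^{-a}$ without accumulating about $a$ errors on the way. By (2), an error made at ratio $y$ uses up $1/y$ of a budget whose mean, over the whole run, is at most 1. If the exact process meets a ratio above $y$ with probability $p(y)$, escape to infinity should therefore cost about $\int y^{-1}\,d\log\{1/p(y)\}$. The next result shows that this is the correct criterion.

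**Theorem 3.** *For a nonincreasing function $p:[1,\infty)\to[0,1]$, the following are equivalent.*

(i) *We have*
$$\int_1^\infty\frac{\log\{1/p(y)\}}{y^2}\,dy=\infty .\tag{4}$$

(ii) *For every process satisfying Assumption 1 and $P(\hat C_\infty>y)\leq p(y)$ for all $y\geq1$, Algorithm 2 almost surely makes finitely many errors.*

*When* (4) *holds, $P$ and $\tilde P$ are equivalent for every such process.*

The integral in (4) is the logarithmic integral familiar from quasi-analyticity and the moment problem (Koosis, 1988), although we use nothing from that theory.

An ergodic sampler with an unbounded ratio has $\hat C_\infty=\infty$, and so calls for a version of Theorem 3 in which the horizon grows.

**Theorem 4.** *Under Assumption 4 the following hold $\tilde P$-almost surely.*

(a) *If $\beta=0$, then $\hat C(n)=O(\log n)$ and $A(n)=o(\log n)$.*

(b) *If $\beta\leq1$, then $\hat C(n)$ and $A(n)$ are finite for every $n$ and are at most $(\log n)^{1+o(1)}$.*

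No Markov property is needed here. Part (a) yields a general transfer principle. If $\beta=0$ and events $D_n\in\mathcal F_{\sigma_n}$ satisfy $P(D_n)=O(n^{-\varepsilon})$ for some $\varepsilon>0$, then by (1)
$$\tilde P(D_n)\leq\tilde P\{A(n)>\tfrac12\varepsilon\log n\}+n^{\varepsilon/2}P(D_n)\to0 .$$
Thus any property of the first $n$ periods that fails with polynomially small probability for the exact process holds with probability tending to one for Algorithm 2.

When (4) fails, the method can break down in a standard sampler. The zig-zag process for a density proportional to $e^{-\Phi}$ on $\mathbb R^d$ has position $z$ and velocity $v\in\{-1,1\}^d$. The position moves with velocity $v$, and $v_j$ changes sign at rate $\{v_j\partial_j\Phi(z)\}_+$. In the simplest implementation, $G_t$ is counting measure on $\{1,\ldots,d\}$ and $w_t(j)$ is this rate.

**Theorem 5.** *Let $p$ be as in Theorem 3, with a finite integral in* (4), *and let $0<\varepsilon<1$. There is a smooth $\Phi$ on $\mathbb R$, with $\Phi(z)-|z|$ bounded, whose zig-zag process started at the origin satisfies Assumptions 1–3 and, for some $K$,*
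$$P\{\hat C(n)>y\}\leq Kn\,p(y)\qquad(n\geq1,\ y\geq1).$$
*Nevertheless, with probability at least $1-\varepsilon$, Algorithm 2 has $\hat C_t=1$ for all $t$, while $|z_t|\to\infty$ and $A_t/t\to1$.*

The choice $p(y)=\exp[-y/\{\log(e^\beta+y)\}^\beta]$ shows that Theorems 2(b) and 4(b) fail for each $\beta>1$. The construction uses only that the bound stays between 1 and a fixed constant until a ratio above 1 is seen. A constant safety factor, or doubling after each violation, is therefore no remedy. That small perturbations can destroy geometric ergodicity was shown by Roberts et al. (1998); Theorems 2 and 5 locate the point at which a running maximum ceases to prevent this.

## 5. Examples

Consider first the logistic/normal model used by Caffo et al. (2002), now with several groups and an unknown mean. Given $Y_j$, let $Z_j$ be binomial with index $m_j$ and log odds $Y_j$. Let $Y_j\sim N(\alpha,\tau^2)$, with $\tau$ fixed and a normal prior on $\alpha$. A Gibbs sampler draws $\alpha$ directly, which corresponds to $w\equiv1$. For $Y_j$, take a $t_3$ candidate centred at the conditional mode $\mu$, with squared scale $s^2$ equal to the inverse curvature there, and scale the ratio so that $w(\mu)=1$.

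The negative log conditional density has second derivative between $\tau^{-2}$ and $\tau^{-2}+m_j/4$. Writing $u=(y-\mu)^2/\tau^2$, we obtain
$$w(y)\leq e^{-u/2}\{1+u(1+m_j\tau^2/4)/3\}^2,$$
which is bounded uniformly in $y$ and $\alpha$. The exact sampler has a positive transition density, and so converges in total variation from every state (Tierney, 1994). By Theorem 2(a), one empirical supremum draw per update gives a chain that eventually coincides with the exact Gibbs sampler. The crude bound above is not used in the computation.

Our second example is the zig-zag sampler. Suppose that $\Phi$ is three times continuously differentiable and has a nondegenerate local minimum, and that, as $|z|\to\infty$,
$$\Phi\to\infty,\qquad\max(1,\|\nabla^2\Phi\|)=o(|\nabla\Phi|),\qquad|\nabla\Phi|=o(\Phi).\tag{5}$$
Bierkens et al. (2019b) show that the process is then irreducible and aperiodic, with compact sets petite; of (5), this needs only the first condition. Under (5) they also establish a geometric drift inequality for the generator, with a function
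$$\log V=a\Phi+\tfrac12\sum_j\operatorname{sign}(v_j\partial_j\Phi)\log(1+b|\partial_j\Phi|)+\text{constant},$$
where $a,b>0$. By Down et al. (1995), Assumption 3 holds and the mean of $V$ is bounded in time.

**Corollary 2.** *Under these conditions the following hold almost surely.*

(a) *If $G_t$ is counting measure, then $\hat C_t=O(\log t)$. Algorithm 2 can be coupled with the exact zig-zag process so that their averages over $[0,n]$ of any function of polynomial growth differ by $o(n^{-1/2})$.*

(b) *If, for $n<t\leq n+1$, $G_t$ is counting measure multiplied by $1+|\nabla\Phi(z_n)|$, then Algorithm 2 can be coupled to coincide with the exact process from some time onwards. Its long-run number of candidates per unit time is finite.*

*Proof.* By (5), $\log V\geq a\Phi/2-O(1)$ and $\sum_jw(j)e^{w(j)}=O(V)$. Hence $E(\sum_{T_i\leq n}e^{R_i})=O(n)$, and Assumption 4 holds with $\beta=0$. Since $|\nabla\Phi|\geq1$ outside a ball, following the path of steepest descent shows that $\Phi(z)\geq|z|-O(1)$. Every polynomial is therefore $O(V)$, and (a) follows from Theorems 2(c) and 4(a).

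In (b), condition (5) gives $\|\nabla^2\Phi\|\leq L(1+|\nabla\Phi|)$ for some unknown $L$. The speed is $d^{1/2}$, so Gronwall's inequality gives $w\leq\exp(Ld^{1/2})$, and Theorem 2(a) applies. The last claim follows from the ergodic theorem, because $|\nabla\Phi|$ is $\pi$-integrable. □

Finally, consider the continuous-time, spatially homogeneous form of Bird's (1994) no-time-counter method for hard spheres. There are $N$ particles, and the pair $\{i,j\}$ should collide at rate $|v_i-v_j|/N$. The method bounds the relative speed by its running maximum, and so is Algorithm 2 with $w=|v_i-v_j|$. Collisions conserve $\sum_i|v_i|^2=\eta N$, say, whence $w\leq(2\eta N)^{1/2}$. By Corollary 1, the expected number of collisions missed over all time is at most $(2\eta N)^{1/2}$, for every initial configuration.

## 6. Discussion

The running maximum can replace a known bound in Gibbs sampling and thinning under the conditions of Theorem 2, including cases where no bound exists. One could instead force the bound to grow with time, but the cost per event would then diverge even for a bounded ratio. Algorithm 2 raises its bound only to values that it has met.

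Separate maxima may be kept for $J$ classes of events, such as the different full conditionals. Then (1) holds with $\hat C$ replaced by the product of the maxima, and (2) gives $\tilde E(B_\infty)\leq J$. Theorems 2 and 4 hold with the same proofs, $\hat C$ now denoting the largest of the maxima.

The results describe long runs and do not certify a given finite run. In particular, Theorem 5 shows that an absence of violations is no guarantee without some knowledge of the tails. For a Gibbs sampler, the ratios of successive updates must be on a common scale for our conditions to hold. We have not studied the finite-sample performance numerically.

## Appendix

### *Technical details*

For $k\geq1$, let
$$J^k_t=\int_0^t\!\int w_s(x)\,1\{w_s(x)>2^k\}\,G_s(dx)\,ds,\qquad\tau_k=\inf\{t:\hat C_t>2^k\},$$
and let $\rho_k=\tau_k\wedge\inf\{t:J^k_t\geq1\}$, with $\rho_0=0$. Thus $\rho_k$ is the first time at which ratios above $2^k$ have either been seen or accumulated unit intensity. The stopping times $\rho_k$ are nondecreasing, and $J^k_{\rho_k}\leq1$ by continuity. Put $a_k=A_{\rho_k}$.

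**Lemma A1.** (i) *Under $\tilde P$, $\sum_k2^{-k}a_k<\infty$ almost surely.*

(ii) *For every stopping time $\sigma\leq\infty$,*
$$\tilde E\{e^{-a_k}1(\rho_k<\infty,\ \rho_k\leq\sigma)\}\leq2P(\hat C_\sigma>2^k).$$

*Proof.* Split the integral defining $A$ according to whether or not $w>2^k$. This gives
$$a_k\leq a_{k-1}+1+2^k(B_{\rho_k}-B_{\rho_{k-1}}).$$
By (2), $B_\infty$ is almost surely finite. Hence
$$\sum_{k\geq1}2^{-k}a_k=2\sum_{k\geq1}2^{-k}(a_k-a_{k-1})\leq2(1+B_\infty)<\infty .$$

By (1) at time $\rho_k$, the left side of (ii) is at most $P(\rho_k<\infty,\rho_k\leq\sigma)$. On this event, either $\hat C_\sigma>2^k$ or $J^k_{\sigma\wedge\tau_k}\geq1$. Under $P$, the process $J^k$ is the compensator of the events with ratio above $2^k$, the first of which occurs at $\tau_k$. Therefore $E(J^k_{\sigma\wedge\tau_k})=P(\hat C_\sigma>2^k)$, and Markov's inequality completes the proof. □

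The next lemma is a standard form of the conditional Borel–Cantelli lemma.

**Lemma A2.** *Let $W_i\in[0,1]$ be adapted, with conditional means $\bar W_i$ given the past. Almost surely, $\sum_{i\leq n}W_i\leq2\sum_{i\leq n}\bar W_i+O(1)$ and $\sum_{i\leq n}\bar W_i\leq2\sum_{i\leq n}W_i+O(1)$.*

*Proof.* On $[0,1]$ we have $e^u\leq1+2u$ and $e^{-u}\leq1-u/2$. Hence $\exp\{\sum_{i\leq n}(W_i-2\bar W_i)\}$ and $\exp\{\sum_{i\leq n}(\bar W_i/2-W_i)\}$ are nonnegative supermartingales, and so are almost surely bounded. □

*Proof of Theorem* 3. Assume (4). We show that $\tilde P$-almost surely some $\rho_k$ is infinite. If $p(2^k)=0$ for some $k$, this follows at once from Lemma A1, since $a_k<\infty$. Otherwise, Lemma A1(ii) with $\sigma=\infty$ shows that
$$Z=1+\sum_{k\geq1}\frac{e^{-a_k}1(\rho_k<\infty)}{k^2p(2^k)}$$
has finite mean. If all the $\rho_k$ are finite, then
$$\log\{1/p(2^k)\}\leq a_k+2\log k+\log Z\qquad(k\geq1).$$
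Were this event of positive probability, Lemma A1(i) would give $\sum_k2^{-k}\log\{1/p(2^k)\}<\infty$. By monotonicity of $p$ this sum is at least the integral in (4), a contradiction.

When $\rho_k=\infty$ we have $A_\infty=a_k<\infty$, so there are finitely many errors. Condition (4) also forces $p(y)\to0$, so $\hat C_\infty<\infty$ under $P$. Both weights in (1) are then almost surely positive, and the laws are equivalent. The converse is proved at the end of the proof of Theorem 5. □

*Proof of Theorem* 4. Let $\phi(y)=\theta y/(\log y)^\beta$, and let $\kappa_n$ be the number of $k\geq1$ for which $\rho_k$ is finite and at most $\sigma_n$. By Assumption 4 and Lemma A1(ii),
$$Z=1+\sum_{n\geq1}\sum_{k\geq1}n^{-K-2}k^{-2}\exp\{\phi(2^k)-a_k\}\,1(k\leq\kappa_n)$$
has finite mean under $\tilde P$. Almost surely, therefore, for every $n$ and every $1\leq k\leq\kappa_n$,
$$\frac{\theta}{(k\log2)^\beta}\leq e_k+(K+2)2^{-k}\log n,\tag{A1}$$
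where $e_k=2^{-k}(a_k+2\log k+\log Z)$. By Lemma A1(i), $\sum_ke_k<\infty$.

For $\beta\leq1$ the left side of (A1) is not summable in $k$, whereas the right side is. Hence $\kappa_n<\infty$, and by the definition of $\kappa_n$,
$$\hat C(n)\leq2^{\kappa_n+1},\qquad A(n)\leq a_{\kappa_n+1}.\tag{A2}$$

If $\beta=0$, take $k=\kappa_n$ in (A1). As $e_k\to0$, we obtain $2^{\kappa_n}=O(\log n)$. Since $a_k=o(2^k)$, part (a) follows from (A2).

For (b) it is enough to treat $\beta=1$, because Assumption 4 for a smaller $\beta$ implies this case with a different $\theta$. For large $n$ let $l_n=\lceil\log_2(\log n\,\log\log n)\rceil$. If $\kappa_n\geq l_n$, summing (A1) over $l_n\leq k\leq\kappa_n$ gives
$$\frac{\theta}{\log2}\log\frac{\kappa_n+1}{l_n}\leq\sum_{k\geq l_n}e_k+\frac{2(K+2)}{\log\log n}.$$
The right side tends to zero. Thus $\kappa_n\leq\{1+o(1)\}l_n$, and (A2) gives (b). □

*Proof of Theorem* 2. In every case $A(n)<\infty$ almost surely, by Corollary 1 or Theorem 4. By (1), $\tilde P$ is absolutely continuous with respect to $P$ on $\mathcal F_{\sigma_n}$. In particular, Algorithm 2 completes every period.

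(a) Let $\nu_m$ and $\tilde\nu_m$ be the laws of $S_m$ and $\tilde S_m$. For $m\leq n$, the bound (3) and Assumption 2 show that the total variation distance between the laws of $(\xi_i)_{i>n}$ and $(\tilde\xi_i)_{i>n}$ is at most
$$\tilde E\big[1-e^{-\{A_\infty-A(m)\}}\big]+\|\nu_mQ^{n-m}-\tilde\nu_mQ^{n-m}\|_{\rm TV}.$$
Let $n\to\infty$ and then $m\to\infty$. Since $A_\infty<\infty$, the distance tends to zero. Two random sequences in a standard Borel space whose shifted laws merge in total variation can be coupled to agree from some index onwards (Goldstein, 1979). This proves (a).

(b) Choose $m$ with $Kr^m\leq1/4$ in Assumption 3. Merging $m$ consecutive periods preserves the assumptions and changes the count by at most a factor $m$, so we may take $m=1$. Following Hairer & Mattingly (2011), define
$$\Delta(s,s')=\{V(s)+V(s')\}\,1(s\neq s').$$
Under a maximal coupling of $Q(s,\cdot)$ and $Q(s',\cdot)$, the mean of $\Delta$ is $\|Q(s,\cdot)-Q(s',\cdot)\|_V\leq\Delta(s,s')/4$.

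Suppose that both samplers have been constructed for $n$ periods. Draw exact outputs $\xi_{n+1}$ from $S_n$ and $\xi'_{n+1}$ from $\tilde S_n$. Take them equal if $S_n=\tilde S_n$, and otherwise couple their end states $S_{n+1}$ and $S'_{n+1}$ maximally. Then draw the next period of Algorithm 2 from its conditional law, with $\tilde\xi_{n+1}$ maximally coupled to $\xi'_{n+1}$. Given the joint past, each sampler has its correct conditional law, so this defines a coupling.

Call period $i$ faulty if $\tilde\xi_i\neq\xi'_i$, and let $F_n$ be the number of faulty periods up to $n$. By (3), the conditional probability that period $i$ is faulty is at most the conditional mean of $1-\exp[-\{A(i)-A(i-1)\}]$. Two applications of Lemma A2 give
$$F_n\leq4A(n)+O(1).\tag{A3}$$

Put $\Delta_i=\Delta(S_i,\tilde S_i)$, $\Delta'_i=\Delta(S_i,S'_i)$ and $N_n=\#\{i<n:\Delta_i>0\}$. If $\Delta_i=0$ then $\Delta'_{i+1}=0$. If $\Delta_i>0$ then $\Delta_i\geq2$, and the conditional mean of $1+\Delta'_{i+1}$ is at most $1+\Delta_i/4\leq(1+\Delta_i)/2$. Therefore
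$$2^{N_n}\prod_{i=0}^{n-1}\frac{1+\Delta'_{i+1}}{1+\Delta_i}$$
is a nonnegative supermartingale, and is almost surely bounded. Now $\Delta_0=0$, and $\Delta_i=\Delta'_i$ unless period $i$ is faulty. Taking logarithms, we obtain
$$N_n\log2\leq F_n\max_{i\leq n}\log(1+\Delta_i)+O(1).\tag{A4}$$

By Assumption 3, $E\{V(S_n)\}$ is bounded. By (1), so is $\tilde E\{e^{-A(n)}V(\tilde S_n)\}$. Multiplying by $n^{-2}$ and summing shows that, almost surely,
$$\log V(S_n)=O(\log n),\qquad\log V(\tilde S_n)\leq A(n)+O(\log n).$$
The outputs of period $i$ can differ only if $\Delta_{i-1}>0$ or the period is faulty. By (A3) and (A4), the number of differing periods up to $n$ is at most
$$N_n+F_n=O\big[\{1+A(n)\}\{A(n)+\log n\}\big].$$
Theorem 4(b) completes the proof of (b).

(c) Use the same coupling. By (1), for each $\varepsilon>0$ the series
$$\sum_nn^{-1-\varepsilon}\big\{|h(\xi_n)|^\delta+e^{-A(n)}|h(\tilde\xi_n)|^\delta\big\}$$
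has finite mean. Since $A(n)=o(\log n)$, both $|h(\xi_n)|$ and $|h(\tilde\xi_n)|$ are at most $n^{1/\delta+o(1)}$. By (b), $n|\bar h_n-\tilde h_n|\leq n^{1/\delta+o(1)}$, which is $o(n^{1/2})$. □

*Proof of Theorem* 5. The function
$$\psi(y)=y^{1/2}+\int_1^2\log\{1/p(uy)\}\,du\qquad(y\geq1)$$
is continuous and strictly increasing to infinity. It satisfies $e^{-\psi}\leq p$ and $\int_1^\infty\psi(y)y^{-2}\,dy<\infty$. For integers $k\geq\psi(1)$, define $y_k$ by $\psi(y_k)=k$. Then
$$\sum_k\frac1{y_k}=\int_1^\infty\frac{\#\{k:y_k\leq y\}}{y^2}\,dy\leq\int_1^\infty\frac{\psi(y)}{y^2}\,dy<\infty .$$
Choose an integer $k_0\geq\psi(1)$ with $\sum_{k\geq k_0}2/y_k\leq\varepsilon$.

Let $\Phi$ be smooth, even and nondecreasing on $[0,\infty)$, with $\Phi(0)=0$ and $\Phi''(0)>0$. On $[0,2k_0]$ let it rise to $k_0$ with slope at most 1. For each $k\geq k_0$, let it rise from $k$ to $k+1$, with slope at most $y_k$, on the interval
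$$I_k=[k+k_0,\ k+k_0+2/y_k].$$
Let it be constant between these intervals. Then $\Phi(z)-|z|$ is bounded.

The exact process makes independent excursions from the origin, alternately to the right and left. Each contains one event, at which the value of $\Phi$ is standard exponential. A ratio above $y\geq1$ can occur only if $|z|\in I_k$ with $y_k>y$, and then $\Phi\geq k>\psi(y)$. This has probability at most $p(y)$ in each excursion. By renewal theory, the expected number of excursions begun by time $n$ is $O(n)$, which gives the stated tail bound.

To verify Assumption 3, define $V$ for $|z|\geq1$ by
$$V_{\rm in}=e^{|z|/4},\qquad V_{\rm out}=c\,e^{\Phi(z)/2-|z|/4},$$
according as the motion is towards or away from the origin. Take $c$ so large that $V_{\rm out}\geq2V_{\rm in}$, and extend $V$ smoothly to $|z|<1$ with $V\geq1$. For $|z|>1$ the generator $\mathcal L$ satisfies
$$\mathcal LV_{\rm in}=-\tfrac14V_{\rm in},\qquad
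\mathcal LV_{\rm out}=-\tfrac14V_{\rm out}+|\Phi'|\big(V_{\rm in}-\tfrac12V_{\rm out}\big)\leq-\tfrac14V_{\rm out}.$$
By the result of Bierkens et al. (2019b) quoted in § 5, the process is irreducible and aperiodic and compact sets are petite. Assumption 3 follows from Down et al. (1995).

Algorithm 2 is exact, with $\hat C=1$, until $|z|$ first reaches $2k_0$, which it does almost surely. If it then continues outwards, it spends a total time of at most $\varepsilon$ with $|z|\in\bigcup_kI_k$. With probability at least $e^{-\varepsilon}\geq1-\varepsilon$, no candidate arrives during that time. All other candidates have ratio zero and are rejected. On this event the velocity and $\hat C$ never change again. The intervals $I_k$ are met at unit spacing, and each adds between $1-2/y_k$ and 1 to $A$. Thus $|z_t|\to\infty$ and $A_t/t\to1$.

For the converse in Theorem 3, stop this process at its first event by setting $G_t=0$ for $t>T_1$. Then $P(\hat C_\infty>y)\leq p(y)$ for all $y\geq1$. With probability at least $e^{-k_0-\varepsilon}$, however, Algorithm 2 accepts no event, and in that case $A_\infty=\infty$. □

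## References

Andral, C. & Kamatani, K. (2024). Automated techniques for efficient sampling of piecewise-deterministic Markov processes. arXiv:2408.03682.

Bertazzi, A., Bierkens, J. & Dobson, P. (2022). Approximations of piecewise deterministic Markov processes and their convergence properties. *Stoch. Proces. Appl.* **154**, 91–153.

Bierkens, J., Fearnhead, P. & Roberts, G. O. (2019a). The zig-zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.* **47**, 1288–320.

Bierkens, J., Roberts, G. O. & Zitt, P.-A. (2019b). Ergodicity of the zigzag process. *Ann. Appl. Prob.* **29**, 2266–301.

Bird, G. A. (1994). *Molecular Gas Dynamics and the Direct Simulation of Gas Flows.* Oxford: Clarendon Press.

Bouchard-Côté, A., Vollmer, S. J. & Doucet, A. (2018). The bouncy particle sampler: A nonreversible rejection-free Markov chain Monte Carlo method. *J. Am. Statist. Assoc.* **113**, 855–67.

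Caffo, B. S., Booth, J. G. & Davison, A. C. (2002). Empirical supremum rejection sampling. *Biometrika* **89**, 745–54.

Corbella, A., Spencer, S. E. F. & Roberts, G. O. (2022). Automatic zig-zag sampling in practice. *Statist. Comp.* **32**, 107.

Down, D., Meyn, S. P. & Tweedie, R. L. (1995). Exponential and uniform ergodicity of Markov processes. *Ann. Prob.* **23**, 1671–91.

Gilks, W. R., Best, N. G. & Tan, K. K. C. (1995). Adaptive rejection Metropolis sampling within Gibbs sampling. *Appl. Statist.* **44**, 455–72.

Goldstein, S. (1979). Maximal coupling. *Z. Wahr. verw. Geb.* **46**, 193–204.

Hairer, M. & Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pp. 109–17. Basel: Birkhäuser.

Jacod, J. (1975). Multivariate point processes: Predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z. Wahr. verw. Geb.* **31**, 235–53.

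Koosis, P. (1988). *The Logarithmic Integral I.* Cambridge: Cambridge University Press.

Lewis, P. A. W. & Shedler, G. S. (1979). Simulation of nonhomogeneous Poisson processes by thinning. *Naval Res. Logist. Quart.* **26**, 403–13.

Ogata, Y. (1981). On Lewis' simulation method for point processes. *IEEE Trans. Info. Theory* **27**, 23–31.

Pagani, F., Chevallier, A., Power, S., House, T. & Cotter, S. (2020). NuZZ: Numerical zig-zag sampling for general models. arXiv:2003.03636.

Raff, E., McLean, M. & Holt, J. (2023). An easy rejection sampling baseline via gradient refined proposals. arXiv:2310.00300.

Roberts, G. O., Rosenthal, J. S. & Schwartz, P. O. (1998). Convergence properties of perturbed Markov chains. *J. Appl. Prob.* **35**, 1–11.

Shin, S., Pang, J. & Jun, K.-S. (2026). Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639.

Sutton, M. & Fearnhead, P. (2023). Concave-convex PDMP-based sampling. *J. Comp. Graph. Statist.* **32**, 1425–35.

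Tierney, L. (1994). Markov chains for exploring posterior distributions (with Discussion). *Ann. Statist.* **22**, 1701–62.
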